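# A short proof of optimal acceleration for a continuum of primal-dual algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Ko, Yu and Won introduced a family of accelerated primal-dual algorithms, indexed by two matrices, for minimizing $f(x)+h(Kx)$. Their main result is that every member converges at the optimal rate $O(L_f/N^2+\|K\|/N)$, on bounded and on unbounded domains. We give a short, self-contained proof. The gap function lies below an affine function, which lies below an explicit quadratic. The second comparison follows by computing the value and the gradient of their difference at the current iterate, so no cross terms have to be telescoped. The quadratic gives the rate on bounded domains, and the slope of the affine function gives the perturbation vector needed on unbounded ones. In the unbounded case the proof also improves the constants and removes a restriction on the parameters.

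*Keywords:* estimate sequence; non-smooth optimization; operator splitting; saddle point; acceleration

## 1 Introduction

Regression with structured sparsity, such as the fused lasso or the overlapping group lasso, leads to the problem
$$\min_{x\in\mathbb R^p}\ f(x)+h(Kx).\tag{1}$$
Here $K\in\mathbb R^{l\times p}$, the function $f$ is convex with $L_f$-Lipschitz gradient, and $h$ is closed, proper and convex. Primal-dual methods approach (1) through the saddle function
$$\mathcal L(x,y)=f(x)+\langle Kx,y\rangle-h^*(y).\tag{2}$$
The algorithms of Loris and Verhoeven (2011) and of Condat (2013) and Vũ (2013) are of this kind. They need only $\nabla f$, the proximity operator of $h^*$, and matrix-vector products.

The best possible rate for such methods is $O(L_f/N^2+\|K\|/N)$ after $N$ iterations (Nesterov, 2005; Ouyang and Xu, 2021). Chen, Lan and Ouyang (2014) attained it with a variant of the Condat–Vũ algorithm. Ko, Yu and Won (2017), henceforth KYW, attained it for a whole continuum of algorithms, which includes an accelerated Loris–Verhoeven method. This result, their Theorems 3 and 4 with Corollaries 2 and 3, is the subject of the present paper.

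The original proof starts from a one-step inequality of Chen et al. (2014). It expands and telescopes three families of bilinear terms, and then estimates all three in four places: inside the sum, for bounded domains, for boundedness of the iterates, and for the perturbed gap. We know of no later simplification that covers the whole continuum. Ko and Won (2019) extend the optimal rates to sums of three functions. Driggs et al. (2024) analyze the accelerated Condat–Vũ method. Condat, Sadiev and Richtárik (2026) and Sadiev, Condat and Richtárik (2026) give concise Lyapunov analyses of other accelerated iterations, aimed at problems with primal or dual strong convexity.

Our proof draws on known ideas. Estimate sequences are due to Nesterov (2004, 2005), and Song, Wright and Diakonikolas (2021) use a primal and a dual one to build a dual averaging method. The way we rewrite the iteration is the momentum correction of Morin, Banert and Giselsson (2023), which generalizes the reflection of Malitsky and Tam (2020). Morin et al. use it to prove convergence of unaccelerated iterates in a fixed metric. Averaging residuals to obtain a perturbation vector goes back to Monteiro and Svaiter (2011).

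This paper makes two contributions. First, we find a single estimate sequence for the whole continuum. The iterates do not minimize it, but the algorithm prescribes its gradient at each iterate. This reduces the analysis to one Taylor expansion, in which the bilinear terms are estimated once. Second, we read both the bounded and the unbounded theorem off the resulting inequality, the latter in a stronger form. The unaccelerated and stochastic results of KYW are separate and are not treated here.

***Organization.*** Section 2 states the algorithms and their rates. Section 3 constructs the estimate sequence. Appendix A contains all the proofs, which use only elementary convexity.

***Notation.*** We write $z=(x,y)\in\mathbb R^p\times\mathbb R^l$, with matching accents and indices on the three letters. The blocks of any other vector $e$ in this space are $e_x$ and $e_y$. The symbol $\|\cdot\|$ denotes the Euclidean norm and its operator norm, and $\|z\|_M^2=\langle Mz,z\rangle$ for $M\succeq0$. The gap function is $\mathcal G(z',z)=\mathcal L(x',y)-\mathcal L(x,y')$.

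## 2 Optimal acceleration

### 2.1 Algorithms

Fix any $A,B\in\mathbb R^{l\times p}$. Starting from $z^1=\tilde z^1=\tilde z^0$, the KYW iteration is
$$
\begin{aligned}
\bar u^k&=K\tilde x^k-\theta_kA(\tilde x^k-\tilde x^{k-1}),\\
\bar v^k&=K^T\tilde y^k+\theta_k\big(\tau_k^{-1}\tau_{k-1}(K+B)^T-B^T\big)(\tilde y^k-\tilde y^{k-1}),\\
x^k_{md}&=(1-\rho_k)x^k+\rho_k\tilde x^k,\\
\tilde u^{k+1}&=\bar u^k-\tau_k(K+A)\big(\nabla f(x^k_{md})+\bar v^k\big),\\
\tilde y^{k+1}&=\operatorname{prox}_{\sigma_kh^*}(\tilde y^k+\sigma_k\tilde u^{k+1}),\\
\tilde v^{k+1}&=K^T\tilde y^{k+1}+B^T(\tilde y^{k+1}-\tilde y^k)-\theta_kB^T(\tilde y^k-\tilde y^{k-1}),\\
\tilde x^{k+1}&=\tilde x^k-\tau_k\big(\nabla f(x^k_{md})+\tilde v^{k+1}\big),\\
z^{k+1}&=(1-\rho_k)z^k+\rho_k\tilde z^{k+1}.
\end{aligned}\tag{3}
$$
The choice $A=B=0$ accelerates the Loris–Verhoeven algorithm, and $(A,B)=(-K,0)$ is the method of Chen et al. (2014).

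Put $\omega=\|K+A\|\,\|K+B\|$. The parameter conditions are those of KYW. The step sizes are positive, and for some $q,r\in(0,1)$,
$$
\frac{1-q}{\tau_k}\ge L_f\rho_k+\frac{\sigma_k\|A\|^2}{r},\qquad
\frac{1-r}{\sigma_k}\ge\tau_k\Big(2\omega+\frac{\|B\|^2}{q}\Big).\tag{4}
$$
Moreover $\rho_1=1$, and for $k\ge2$,
$$
\frac1{\rho_k}-1=\frac{\theta_k}{\rho_{k-1}},\qquad
0<\theta_k\le\frac{\tau_{k-1}}{\tau_k}\le1,\qquad
\theta_k\le\frac{\sigma_{k-1}}{\sigma_k}\le1.\tag{5}
$$
A statement about $z^{k+1}$ needs these conditions only up to index $k$. Since $\theta_1$ multiplies only zero vectors, we set $\theta_1=0$. At $k=1$, all terms with a factor $\theta_1$ or $1-\rho_1$ are omitted.

By (5), $0<\rho_k\le1$. Hence $z^{k+1}$ is a convex combination of $\tilde z^2,\dots,\tilde z^{k+1}$, and $h^*(y^{k+1})$ is finite.

### 2.2 Convergence analysis

We begin with bounded domains.

**Theorem 1** (KYW, Theorem 3). *Assume (4) and (5). Suppose the iterates $\tilde z^k$ lie in a set $Z=X\times Y$ with*
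$$\sup_{x,x'\in X}\|x-x'\|^2\le2\Omega_X^2,\qquad\sup_{y,y'\in Y}\|y-y'\|^2\le2\Omega_Y^2,\tag{6}$$
*where $\Omega_X,\Omega_Y>0$. Then for $k\ge1$,*
$$\sup_{z\in Z}\mathcal G(z^{k+1},z)\le\frac{\rho_k}{\tau_k}\Omega_X^2+\frac{\rho_k}{\sigma_k}\Omega_Y^2.$$

**Remark 1.** KYW express the hypothesis $\tilde z^k\in Z$ by taking $Z$ as the search space. Their proof uses it as ours does, by applying (6) to $x-\tilde x^k$ and $y-\tilde y^k$.

For explicit rates, let $K\ne0$ and take
$$
\rho_k=\frac2{k+1},\quad\theta_k=\frac{k-1}k,\quad P=\frac1{1-q},\quad
Q\ge\frac1{\|K\|^2}\max\Big\{\frac{\|A\|^2}{(1-q)r},\ \frac{2\omega+\|B\|^2/q}{1-r}\Big\}.\tag{7}
$$
The values of $Q$ used by KYW satisfy this inequality.

**Corollary 1.** *Use (7) with*
$$\tau_k=\frac{k}{2PL_f+kQ\|K\|\Omega_Y/\Omega_X},\qquad\sigma_k=\frac{\Omega_Y}{\|K\|\Omega_X}.$$
*If the iterates $\tilde z^k$ lie in a set $Z$ satisfying (6), then for $k\ge2$,*
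$$\sup_{z\in Z}\mathcal G(z^k,z)\le\frac{4P\Omega_X^2}{k(k-1)}L_f+\frac{2(Q+1)\Omega_X\Omega_Y}{k}\|K\|.$$

On the whole space the supremum of the gap can be infinite. Following Monteiro and Svaiter (2011), accuracy is then measured by the size of a vector $v$ together with the perturbed gap
$$\tilde{\mathcal G}(z',v)=\sup_{z\in\mathbb R^p\times\mathbb R^l}\big\{\mathcal G(z',z)-\langle v,z'-z\rangle\big\}.$$

**Theorem 2** (KYW, Theorem 4, strengthened). *Assume (4) and (5), with $\theta_k=\tau_{k-1}/\tau_k=\sigma_{k-1}/\sigma_k$ for $k\ge2$. Let $\hat z$ be a saddle point of (2), and put*
$$H=\operatorname{diag}\Big(I,\frac{\tau_1}{\sigma_1}I\Big),\qquad R=\|\hat z-z^1\|_H,\qquad m=\min\Big\{1-q,\frac{1-r}2\Big\}.$$
*Then for each $k\ge1$ there is a vector $v^{k+1}$ such that*
$$
\tilde{\mathcal G}(z^{k+1},v^{k+1})\le\frac{\rho_k}{\tau_k}\Big(1+\frac1m\Big)R^2,\qquad
\|v^{k+1}\|\le\frac{\rho_k}{\tau_k}\Big(\|H(\hat z-z^1)\|+\|H\|^{1/2}R\Big).\tag{8}
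$$

**Corollary 2.** *Let $\hat z$ be a saddle point and fix $N$. Use (7) with $Q\ge1$ and*
$$\tau_k=\frac{k}{2PL_f+QN\|K\|},\qquad\sigma_k=\frac{k}{N\|K\|}.$$
*With $R$ and $m$ as above and $\beta_N=4PL_f/N^2+2Q\|K\|/N$,*
$$\tilde{\mathcal G}(z^{N+1},v^{N+1})\le(1+1/m)R^2\beta_N,\qquad\|v^{N+1}\|\le2R\beta_N.$$

**Remark 2.** Theorem 2 implies the original statement, which also requires $r<1/2$. In place of $1+1/m$, KYW have
$$2+\frac q{1-q}+\frac{2r+1}{1-2r}=\frac1{1-q}+\frac2{1-2r}\ \ge\ 1+\frac1m.$$
Their bound on $\|v^{k+1}\|$ is
$$\frac{\rho_k}{\tau_k}\Big[\|\hat x-x^1\|+\frac{\tau_1}{\sigma_1}\|\hat y-y^1\|+\Big(\mu+\frac{\tau_1}{\sigma_1}\nu\Big)R\Big]+2\rho_k\big(\mu\|A\|+\nu\|B\|+\tau_k\nu\omega\big)R,$$
where $\mu=(1-q)^{-1/2}$ and $\nu=\{2\sigma_1/(\tau_1(1-2r))\}^{1/2}$. The bracketed part alone dominates the bound in (8), because $\|H\|^{1/2}=\max\{1,\sqrt{\tau_1/\sigma_1}\}\le\mu+\nu\tau_1/\sigma_1$.

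## 3 An estimate sequence

### 3.1 The iteration as one equation

Let $d^k=\tilde z^{k+1}-\tilde z^k$. The proximal step in (3) says that $\eta^k:=\tilde u^{k+1}-d_y^k/\sigma_k$ belongs to $\partial h^*(\tilde y^{k+1})$. Define the residual
$$g^k=\big(\nabla f(x^k_{md})+K^T\tilde y^{k+1},\ \ \eta^k-K\tilde x^{k+1}\big)$$
and the matrices
$$
D_k=\begin{bmatrix}\frac1{\tau_k}I&0\\0&\frac1{\sigma_k}I\end{bmatrix},\quad
E_k=\begin{bmatrix}0&-B^T\\A&\tau_k(K+A)(K+B)^T\end{bmatrix},\quad
S_k=\begin{bmatrix}\frac q{\tau_k}I&0\\0&\big(\frac r{\sigma_k}+\omega\tau_k\big)I\end{bmatrix}.
$$
Comparing diagonal entries gives
$$\theta_kD_{k-1}\preceq D_k,\qquad\theta_kS_{k-1}\preceq S_k,\qquad D_k-S_k\succeq mD_k,\tag{9}$$
with $m$ as in Theorem 2. The first two relations follow from (5). The third follows from (4), which gives $\omega\tau_k\le(1-r)/(2\sigma_k)$.

The next lemma restates the algorithm and the step size condition. The matrices $A$ and $B$ play no further role in the proofs of the theorems.

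**Lemma 1.** *For $k\ge1$,*
$$g^k=(E_k-D_k)d^k-\theta_kE_{k-1}d^{k-1}.\tag{10}$$
*Under (4), for all vectors $d$ and $e$,*
$$2|\langle E_kd,e\rangle|\le\|d\|^2_{D_k-S_k}-L_f\rho_k\|d_x\|^2+\|e\|^2_{S_k}.\tag{11}$$

### 3.2 The key inequality

Define affine functions $\Lambda_k$ and quadratic functions $\Psi_k$ by
$$
\begin{aligned}
\Lambda_k(z)&=\theta_k\Lambda_{k-1}(z)+\langle g^k,\tilde z^{k+1}-z\rangle+\tfrac12L_f\rho_k\|d^k_x\|^2,\\
\Psi_k(z)&=\theta_k\Psi_{k-1}(z)+\tfrac12\|z-\tilde z^k\|^2_{D_k-\theta_kD_{k-1}}.
\end{aligned}\tag{12}
$$
No initial functions are needed, since $\theta_1=0$. By induction, $\Psi_k$ has Hessian $D_k$.

**Lemma 2.** *Under (4) and (5), for all $k\ge1$ and all $z$,*
$$\rho_k^{-1}\mathcal G(z^{k+1},z)\ \le\ \Lambda_k(z)\ \le\ \Psi_k(z)-\tfrac12\|z-\tilde z^{k+1}\|^2_{D_k-S_k}.\tag{13}$$

The left inequality is the usual convexity estimate for accelerated methods (Tseng, 2008; Chen et al., 2014, Proposition 4.1), and we reprove it. The right inequality replaces the long part of the original argument. Theorem 1 follows by bounding $\Psi_k$ on $Z$, and Theorem 2 by evaluating (13) at $\hat z$ and at $z^{k+1}$.

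**Remark 3.** The perturbation vector in Theorem 2 is $v^{k+1}=-\rho_k\nabla\Lambda_k$. By (5) and (12), it obeys $v^{k+1}=(1-\rho_k)v^k+\rho_kg^k$, so it can be computed alongside the iterates. We bound it through the minimizer of $\Psi_k-\Lambda_k$, which corresponds to the corrected iterate of Morin et al. (2023).

## 4 Conclusion

The optimal rate of the KYW continuum rests on the single inequality (13). The extrapolation terms in (3) make the gradient of $\Psi_k-\Lambda_k$ at the newest iterate depend only on the last step. The step size conditions make its value there large enough to absorb that gradient. The same inequality serves bounded and unbounded domains, and it shows that the restriction $r<1/2$ and the terms involving $A$ and $B$ in the original perturbation bound can be dropped.

## Appendix A Proofs

### A.1 The estimate sequence

*Proof of Lemma 1.* The updates of $\tilde v$ and $\tilde x$ give
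$$\nabla f(x^k_{md})+K^T\tilde y^{k+1}=-d^k_x/\tau_k-B^T(d^k_y-\theta_kd^{k-1}_y),$$
which is the first block of (10). They also give
$$-\tau_k\big(\nabla f(x^k_{md})+\bar v^k\big)=d^k_x+\tau_k(\tilde v^{k+1}-\bar v^k)=d^k_x+(K+B)^T(\tau_kd^k_y-\theta_k\tau_{k-1}d^{k-1}_y).$$
Substituting this into the update of $\tilde u$ yields
$$\tilde u^{k+1}-K\tilde x^{k+1}=A(d^k_x-\theta_kd^{k-1}_x)+(K+A)(K+B)^T(\tau_kd^k_y-\theta_k\tau_{k-1}d^{k-1}_y).$$
Subtracting $d_y^k/\sigma_k$ gives the second block.

Young's inequality, applied to the three nonzero blocks of $E_k$, gives
$$2|\langle E_kd,e\rangle|\le\frac{\sigma_k\|A\|^2}{r}\|d_x\|^2+\tau_k\Big(\frac{\|B\|^2}q+\omega\Big)\|d_y\|^2+\|e\|^2_{S_k}.$$
By (4), the two coefficients are at most $(1-q)/\tau_k-L_f\rho_k$ and $(1-r)/\sigma_k-\omega\tau_k$, respectively. This is (11). ∎

*Proof of Lemma 2.* **Left inequality.** We may assume $h^*(y)<\infty$, since otherwise the gap is $-\infty$. Write
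$$\mathcal G(z',z)=[f(x')-f(x)]+[h^*(y')-h^*(y)]+b(z'),\qquad b(z')=\langle Kx',y\rangle-\langle Kx,y'\rangle.$$
Let $t\le f$ be the affine function tangent to $f$ at $x^k_{md}$. Since $x^{k+1}-x^k_{md}=\rho_kd^k_x$, smoothness gives
$$f(x^{k+1})\le(1-\rho_k)t(x^k)+\rho_kt(\tilde x^{k+1})+\tfrac12L_f\rho_k^2\|d^k_x\|^2.$$
Using $t\le f$ at $x^k$ and at $x$, the convexity of $h^*$, and the linearity of $b$, we obtain
$$
\begin{aligned}
f(x^{k+1})-f(x)&\le(1-\rho_k)[f(x^k)-f(x)]+\rho_k\langle\nabla f(x^k_{md}),\tilde x^{k+1}-x\rangle+\tfrac12L_f\rho_k^2\|d^k_x\|^2,\\
h^*(y^{k+1})-h^*(y)&\le(1-\rho_k)[h^*(y^k)-h^*(y)]+\rho_k\langle\eta^k,\tilde y^{k+1}-y\rangle,\\
b(z^{k+1})&=(1-\rho_k)b(z^k)+\rho_k\big\langle(K^T\tilde y^{k+1},-K\tilde x^{k+1}),\tilde z^{k+1}-z\big\rangle.
\end{aligned}
$$
Add these lines and divide by $\rho_k$. Since $(1-\rho_k)/\rho_k=\theta_k/\rho_{k-1}$, the left inequality follows from (12) by induction.

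**Right inequality.** The quadratic $\phi_k=\Psi_k-\Lambda_k$ has Hessian $D_k$. We prove by induction that
$$\nabla\phi_k(\tilde z^{k+1})=E_kd^k,\qquad2\phi_k(\tilde z^{k+1}+e)\ge\|e\|^2_{D_k-S_k}\quad\text{for all }e.$$
The step below also covers $k=1$, because $\theta_1=0$.

By (12), the induction hypothesis and (10),
$$\nabla\phi_k(\tilde z^k)=\theta_kE_{k-1}d^{k-1}+g^k=(E_k-D_k)d^k.$$
Moving from $\tilde z^k$ to $\tilde z^{k+1}$ adds $D_kd^k$ to the gradient, which proves the first claim. By (12), the induction hypothesis and (9),
$$
\begin{aligned}
2\phi_k(\tilde z^{k+1})&\ge\theta_k\|d^k\|^2_{D_{k-1}-S_{k-1}}+\|d^k\|^2_{D_k-\theta_kD_{k-1}}-L_f\rho_k\|d^k_x\|^2\\
&\ge\|d^k\|^2_{D_k-S_k}-L_f\rho_k\|d^k_x\|^2.
\end{aligned}
$$
Taylor's formula and (11) now give
$$2\phi_k(\tilde z^{k+1}+e)=2\phi_k(\tilde z^{k+1})+2\langle E_kd^k,e\rangle+\|e\|^2_{D_k}\ge\|e\|^2_{D_k-S_k}.\qquad∎$$

### A.2 Optimal acceleration

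*Proof of Theorem 1.* Put $c_k=\Omega_X^2/\tau_k+\Omega_Y^2/\sigma_k$. For $z\in Z$, relations (6) and (9) give
$$\tfrac12\|z-\tilde z^k\|^2_{D_k-\theta_kD_{k-1}}\le c_k-\theta_kc_{k-1}.$$
Hence $\Psi_k(z)\le c_k$ by induction, and (13) gives $\mathcal G(z^{k+1},z)\le\rho_kc_k$. ∎

*Proof of Theorem 2.* Here $D_k=H/\tau_k$, and $D_k=\theta_kD_{k-1}$ for $k\ge2$. Thus $\Psi_k(z)=\|z-z^1\|_H^2/(2\tau_k)$. Since $\hat z$ is a saddle point, $\Lambda_k(\hat z)\ge\rho_k^{-1}\mathcal G(z^{k+1},\hat z)\ge0$. The nonnegative quadratic $\phi_k=\Psi_k-\Lambda_k$ therefore satisfies
$$\phi_k(\hat z)\le R^2/(2\tau_k).\tag{14}$$
By (13) and (9), this gives $\|\hat z-\tilde z^{k+1}\|_H\le R/\sqrt m$ at every step. The convex combination $z^{k+1}$ obeys the same bound, so $\|z^{k+1}-z^1\|_H^2\le2(1+1/m)R^2$.

Set $v^{k+1}=-\rho_k\nabla\Lambda_k$. Because $\Lambda_k$ is affine, (13) gives, for all $z$,
$$\mathcal G(z^{k+1},z)-\langle v^{k+1},z^{k+1}-z\rangle\le\rho_k\Lambda_k(z^{k+1})\le\rho_k\Psi_k(z^{k+1})\le\frac{\rho_k}{\tau_k}\Big(1+\frac1m\Big)R^2.$$

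Finally, let $w$ minimize $\phi_k$. Then $\phi_k(\hat z)=\phi_k(w)+\|\hat z-w\|^2_H/(2\tau_k)$, so (14) gives $\|\hat z-w\|_H\le R$. Since $\nabla\Lambda_k=\nabla\Psi_k(w)=H(w-z^1)/\tau_k$,
$$\|v^{k+1}\|=\frac{\rho_k}{\tau_k}\|H(w-z^1)\|\le\frac{\rho_k}{\tau_k}\Big(\|H(\hat z-z^1)\|+\|H\|^{1/2}R\Big).\qquad∎$$

*Proof of Corollaries 1 and 2.* Both choices of step sizes satisfy
$$1/\tau_k\ge2PL_f/k+Q\|K\|^2\sigma_k,$$
the second for $k\le N$. Together with (7), this gives (4).

The identity in (5) is immediate from (7). The sequences $\tau_k$ and $\sigma_k$ are nondecreasing, while $\tau_k/k$ and $\sigma_k/k$ are nonincreasing, and this gives the inequalities in (5). Corollary 1 is then Theorem 1 at index $k-1$.

In Corollary 2, $\tau_k/k$ and $\sigma_k/k$ are constant, so Theorem 2 applies at $k=N$, where $\rho_N/\tau_N\le\beta_N$. Since $Q\ge1$, we have $\tau_1\le\sigma_1$. Hence $\|H\|=1$ and $\|H(\hat z-z^1)\|\le R$, and (8) gives both bounds. ∎
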